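# Stable Fixed Points in Wald-Weighted Clustering: Sharp Thresholds on the Separation and on the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupraz, Pastor and Socheleau cluster compressed Gaussian data by computing fixed points of a weighted-mean map, whose weight is the p-value of a Wald test. Their analysis concerns a bounded neighborhood of one centroid, after the sample size and the separation have been sent to infinity. We determine all the stable fixed points of this map in the whole space, for a finite sample and a finite separation. In dimension $m$, if the $K$ centroids span an affine space of dimension $r$, there are exactly $K$ stable fixed points once the squared separation reaches $3q+\sqrt{q^2+8mq}$ and the sample is large enough. Here $q$ is the larger of $r+5$ and a term logarithmic in the smallest cluster proportion. The statement is false with $q=r-8$.

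We also find the exact exponential order of the required sample size. It is $e^{\gamma_1m}\approx1.29^m$ for close clusters and for very distant ones. Its worst case is $e^{\gamma_2m}\approx1.83^m$, and occurs at an intermediate separation.

## I. Introduction

A network of sensors that must cluster its measurements seldom knows how many clusters to look for. The algorithm CENTREx of Dupraz, Pastor and Socheleau [1] does not need this number. It iterates a map $h$ of mean-shift type [3] on compressed measurements and takes the limits as centroid estimates. It is therefore important to know whether $h$ has attractors that correspond to no cluster.

The main result of [1], its Proposition 1, considers a ball of fixed radius around one centroid. It lets the sample size $N$ tend to infinity, then the distances to the other centroids, and asserts that the limit of $h(x)-x$ vanishes in this ball only at the centroid. Pastor, Dupraz, Hbilou and Ansel [2] extended the analysis to heteroscedastic data, again with sample size and distances tending to infinity. These results provide no finite separation or sample size at which spurious attractors are absent from the whole space.

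More is known about the modes of an exact Gaussian mixture density. Components placed at the vertices of a regular simplex can create an extra mode at its center [4], [5]. The trace of the Hessian bounds the distance from a mode to the nearest mean [6]. Bozorgnia [7] and Nguyen [8] give separation conditions for exactly one mode per component. These results are deterministic and specific to the Gaussian kernel. We adapt an argument of [8] in Appendix C.

A finite sample creates further modes, which are counted in [9] for Gaussian kernels on the line. In high dimension, [10] and [11] locate transitions at exponential sample sizes by comparing the contribution of individual data points with that of the bulk. Our first sample size threshold rests on the same comparison. Our second one is caused by attractors at midpoints of two data points, a type of attractor studied for the Epanechnikov kernel in [12].

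After setting the notation in Section II, we prove in Section III a global, non-asymptotic version of the result of [1] for the Wald weight. Its separation condition is optimal up to a factor $1+O(1/r)$, and the recursion then reaches a centroid estimate from almost every starting point. Section IV gives the sharp sample size exponents. Section V shows that the global conclusion persists, without sharp constants, for a class containing all the specific weights considered in [1]. To our knowledge, none of these thresholds was known.

## II. Signal model and notation

### A. Signal model

As in [1], we observe $N$ independent compressed Gaussian vectors in $\mathbb R^m$, with known covariance $\mathbf C=A\Sigma A^T$. We multiply them by $\mathbf C^{-1/2}$, which turns the Mahalanobis norm into the Euclidean norm. Thus
$$Z_i\sim\mathcal N(\phi_{k(i)},\mathbf I),\qquad i=1,\dots,N,$$
where the labels $k(i)\in\{1,\dots,K\}$ are deterministic. We assume $m\ge2$ and $K\ge2$. Cluster $k$ contains $N_k$ vectors, and we set
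$$n=\min_kN_k,\qquad \alpha=n/N,\qquad \Delta=\min_{k\ne k'}\|\phi_k-\phi_{k'}\|.$$
In particular $K\le1/\alpha$. The affine hull of the centroids has dimension $r\le\min(K-1,m)$.

Given $x\in\mathbb R^m$, we write
$$V_i=Z_i-x,\quad t_i=\|V_i\|^2,\quad v_k=\phi_k-x,\quad s_k=\|v_k\|^2,$$
and $\Omega(s)=\{x:\min_ks_k\le s\}$. The symbol $\chi^2_m(s)$ denotes a chi-square variable with noncentrality $s$. Outside Section V, $C$ and $c$ are positive absolute constants that may change from line to line. We abbreviate "with probability tending to one" as w.h.p.

### B. Weight function

The Wald weight is $w(t)=Q_{m/2}(0,\sqrt t)=\mathbb P(\chi_m^2>t)$. This is the weight with which CENTREx computes its fixed points. Put $f=-w'$ and $\lambda=2f/w$. From
$$w(t)/f(t)=\int_0^\infty(1+y/t)^{m/2-1}e^{-y/2}\,dy$$
and $1\le1+y/t\le e^{y/t}$, we see that $\lambda$ is nondecreasing and satisfies the first two inequalities in
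$$(1-m/t)_+\le\lambda(t)\le1,\qquad w(t)\le2^{m/2}e^{-t/4}.\tag{1}$$
The last one is Chernoff's bound.

Averaging over the noise leads to the functions
$$u(s)=\mathbb E\,w(\chi^2_{m+2}(s)),\qquad \ell(s)=-2u'(s)/u(s).$$
Lemma 1 of Appendix A estimates them in terms of
$$S(p)=\tfrac12\Big(3p+\sqrt{p^2+8mp}\Big),\qquad \Psi=S^{-1},\qquad L(s)=\Psi(s)/s.$$
The function $S$ is increasing and concave, $S(p)/p$ decreases to $2$, and $S(p)/\sqrt p$ increases. Hence $L$ increases to $1/2$ and $L(s)/s$ decreases. Moreover,
$$s(1-L)(1-2L)=2mL.\tag{2}$$

## III. Centroid estimation

### A. Cost function and stable fixed points

The map of [1] is
$$h(x)=x+\frac{G(x)}{W(x)},\qquad G=\sum_iw(t_i)V_i,\qquad W=\sum_iw(t_i).$$
We have $G=\nabla F$ with $F=\frac12\sum_i\int_{t_i}^\infty w$. Up to constants, $-F$ is the cost attached to one centroid in [1]. With $\pi_i=w(t_i)/W$, the Jacobian at a fixed point is
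$$h'(x)=\mathbf I+G'(x)/W(x)=\sum_i\pi_i\lambda(t_i)V_iV_i^T\succeq0.\tag{3}$$
We call the fixed point *stable* if $h'(x)\preceq\mathbf I$, and *attracting* if $h'(x)\prec\mathbf I$. Every local minimizer of the cost is stable. Only stable fixed points can be matched with the clusters, since two attracting points force a further fixed point by the mountain pass theorem applied to $-\log F$.

Taking the trace in (3) and using (1), we find that a stable fixed point satisfies
$$\sum_i\pi_i(t_i-m)_+\le m,\qquad\text{so that}\qquad\min_it_i\le2m.\tag{4}$$

We will also use the following *ball criterion*. If $G'\prec0$ on a closed ball and $G$ points strictly inward on its boundary, then the ball contains exactly one fixed point, and it is attracting. Indeed, $F$ is then strictly concave on the ball and has an interior maximum.

Let $\bar G=\mathbb EG$. For $u_j(s)=\mathbb Ew(\chi^2_j(s))$, the Poisson mixture representation of $\chi_j^2(s)$ gives $2u_j'=u_{j+2}-u_j$. If $V\sim\mathcal N(v,\mathbf I)$, differentiating its density in $v$ thus gives $\mathbb E[w(\|V\|^2)V]=(u_m+2u_m')v=u(\|v\|^2)v$. With $U=\sum_kN_ku(s_k)$ and $p_k=N_ku(s_k)/U$, we obtain
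$$\frac{\bar G}U=\sum_kp_kv_k,\qquad\frac{\bar G'}U=\sum_kp_k\ell(s_k)v_kv_k^T-\mathbf I.\tag{5}$$

### B. Fixed-point analysis

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Assume that*
$$\Delta^2\ge3q+\sqrt{q^2+8mq},\qquad q=\max\{r+5,\ C_0\log(2/\alpha)\},\tag{H}$$
*and that $N\ge(e^m/\alpha)^{C_0}$. Then, with probability at least $1-2N^{-1/4}$, the map $h$ has exactly $K$ stable fixed points $\widehat\phi_1,\dots,\widehat\phi_K$ in $\mathbb R^m$. They are attracting, and*
$$\|\widehat\phi_k-\phi_k\|\le C\sqrt{\frac{m^5\log N}{n}}+m^{1/4}e^{-\Psi(\Delta^2/2)/10}.$$

*Proof.* By Gaussian concentration, with probability at least $1-N^{-1/4}$, every $Z_i$ is within $\sqrt m+\sqrt{2.5\log N}$ of its centroid. By (4) and the inequality $(a+b)^2\le1.2a^2+6b^2$, all stable fixed points then lie in
$$\Omega(s_0),\qquad s_0=3\log N+35m.\tag{6}$$
For $C_0$ large, $N$ exceeds any given absolute constant, and $m,q\le\log N$. Lemma 1(b) gives
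$$nu(s_0)\ge\tfrac14\alpha e^{-9m}N^{1/4}\ge N^{1/5}.$$
Lemma 2 of Appendix B therefore shows that, with $\eta=N^{-1/20}$,
$$\|G-\bar G\|\le\eta U,\qquad\|G'-\bar G'\|\le\eta U\tag{7}$$
throughout $\Omega(s_0)$, except with probability $N^{-2}$. Since $\eta\le1/(100q)$, Lemma 3 of Appendix C shows that $\Omega(s_0)$ contains exactly $K$ stable fixed points, all attracting.

Lemma 1(c) gives $u(\sqrt m)\ge1/20$. By Lemma 2 again, (7) holds on $\Omega(\sqrt m)$ with $\eta=C\sqrt{m^5\log N/n}$, except with probability $N^{-2}$. Lemma 3 with this $\eta$ gives the error bound. ∎

The two error terms vanish in the two limits taken in [1]. The number of stable fixed points, however, is already correct before either limit. For fixed $K$ and $\alpha$, a separation of order $m^{1/4}$ is enough.

### C. Sharpness of the separation condition

We test (H) on the simplex configuration of [4], [5].

**Proposition 2.** *Fix $9\le r\le m$. Place $K=r+1$ clusters of equal size at the vertices of a regular simplex whose side satisfies $\Delta^2\le2S(r-8)$. As $N\to\infty$, w.h.p., $h$ has an attracting fixed point in any prescribed neighborhood of the center of the simplex.*

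*Proof.* At the center, all the $s_k$ equal $s=\Delta^2r/(2r+2)<S(r-8)$, and $\bar G=0$. Also $\sum_kp_kv_kv_k^T=(s/r)\Pi$ for an orthogonal projection $\Pi$. Lemma 1(a) gives $s\ell(s)<r$, so $\bar G'\prec0$ by (5). Hence $\bar G/N$, which does not depend on $N$, satisfies the ball criterion on every small ball around the center. By Lemma 2, so does $G$, w.h.p. ∎

The center is farther than $\Delta/2$ from every centroid. For these configurations and large $r$, condition (H) reads $\Delta^2\ge2S(r+5)$. Thus $r+5$ cannot be replaced by $r-8$, however large the sample.

### D. Convergence of the recursion

**Corollary 1.** *Almost surely on the event of Proposition 1, the recursion $x\leftarrow h(x)$ converges to one of the $\widehat\phi_k$ from Lebesgue-almost every starting point.*

*Proof.* The kernel profile $t\mapsto\int_t^\infty w$ is positive, convex and decreasing, with finite slope at $0$. For such a profile, [13, Theorem 1] states that the recursion converges to a critical point of $F$, provided $F$ has a Lipschitz gradient and the Łojasiewicz property on the closed convex hull of the iterates. The iterates are bounded and $F$ is $C^2$. It is also subanalytic, because $\int_{\rho^2}^\infty w$ extends to an entire function of $\rho\ge0$. So it has the Łojasiewicz property [13, Section 4], and every orbit converges to a fixed point.

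We exclude unstable limits as in [14]. The data affinely span $\mathbb R^m$ almost surely, so (3) is invertible at every fixed point. Hence $\det h'$ is a nonzero analytic function on the connected set $\mathbb R^m\setminus\{Z_1,\dots,Z_N\}$. Its zero set is null, so preimages of null sets under $h$ are null.

At an unstable fixed point, $h'$ has an eigenvalue larger than $1$. By the center-stable manifold theorem [15, Theorem III.7], the orbits that remain in a suitable neighborhood lie in a $C^1$ disc of dimension less than $m$. Countably many such neighborhoods cover the unstable fixed points. The iterated preimages of their discs form a null set. ∎

## IV. Sample size thresholds

Proposition 1 requires a sample that is exponential in $m$. We now show that this is necessary, and we compute the exponent.

### A. The two exponents

By (2), $\Lambda(\sigma)=L(\sigma m)$ does not depend on $m$. It is the root in $(0,1/2)$ of $\sigma(1-\Lambda)(1-2\Lambda)=2\Lambda$. Integrating the bounds on $\ell$ in Lemma 1(a), (b) gives, for fixed $\sigma$,
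$$u(\sigma m)=e^{-mR(\sigma)+O(\log m)},\qquad R(\sigma)=\frac12\int_0^\sigma\Lambda=\frac12\Big[\sigma\Lambda+\log\frac{1-2\Lambda}{(1-\Lambda)^2}\Big].\tag{8}$$
We compare $R$ with
$$I_1(\sigma)=\tfrac12(\sigma-1-\log\sigma),\qquad I_2(\sigma)=\tfrac12(\sqrt\sigma-1)^2.$$

For $j=1,2$, the derivative of $R-I_j$ is $\frac12(\sigma^{-1/j}-1+\Lambda)$, which tends to $-1/4$. It is positive exactly when the increasing function $\sigma(1-\Lambda)^j=2\Lambda(1-\Lambda)^{j-1}/(1-2\Lambda)$ is below $1$. Since $R(1)>0=I_j(1)$, the equation $R=I_j$ has a unique root $\sigma_j>1$. We set $\gamma_j=R(\sigma_j)$. Numerically,
$$\sigma_1\approx2.378,\quad\gamma_1\approx0.256,\qquad\sigma_2\approx4.402,\quad\gamma_2\approx0.603.$$
We have $\gamma_1<\gamma_2$ because $I_1>I_2$ on $(1,\infty)$. We have $\sigma_2>4$ because $\Lambda(4)=(7-\sqrt{17})/8$ gives $R(4)>0.52>I_2(4)$.

Taking $\sigma$ slightly above or below the solution of $I_j(\sigma)=\gamma$ in $(1,\infty)$, we get
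$$\begin{aligned}\gamma>\gamma_j&\ \Longrightarrow\ R(\sigma)<\gamma<I_j(\sigma)\ \text{ for some }\sigma>\sigma_j,\\0<\gamma<\gamma_j&\ \Longrightarrow\ I_j(\sigma)<\gamma<R(\sigma)\ \text{ for some }\sigma>1.\end{aligned}\tag{9}$$

### B. Fixed-point analysis in high dimension

We say that $h$ is *exact* if it has exactly $K$ stable fixed points, all attracting, one within $m^{1/4}/3$ of each centroid. A *spurious attractor* is an attracting fixed point at distance at least $\sqrt m/2$ from every centroid.

**Proposition 3.** *Let $m\to\infty$ with $(\log N)/m\to\gamma\in[0,\infty)$ and $\log(1/\alpha)=o(m)$. The centroids and their number may depend on $m$.*

*(i) If $\gamma>\gamma_2$ and (H) holds, then $h$ is exact w.h.p.*

*(ii) If $0<\gamma<\gamma_2$, there is $\delta>0$ such that two clusters of equal size at distance $2\delta\sqrt m$ produce a spurious attractor w.h.p. These clusters satisfy (H) for large $m$.*

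*(iii) If $\gamma>\gamma_1$, (H) holds, and either $\max_{k,k'}\|\phi_k-\phi_{k'}\|=o(\sqrt m)$ or $\Delta/\sqrt m\to\infty$, then $h$ is exact w.h.p.*

*(iv) If $\gamma<\gamma_1$, there is a spurious attractor w.h.p., whatever the centroids.*

*Proof.* For (i) and (iii), choose $\sigma$ from the first line of (9), with $j=2$ and $j=1$ respectively. Choose also $\sigma'\in(1,\sigma)$ with $I_j(\sigma')>\gamma$. By (8), $nu(\sigma m)$ grows exponentially. Since $q=O(m)$, Lemmas 2 and 3 apply with $\eta=m^{-2}$. Thus, w.h.p., $\Omega(\sigma m)$ contains exactly the $K$ desired stable fixed points. It remains to exclude a stable fixed point $x\notin\Omega(\sigma m)$.

*Proof of statement (i).* We show that such an $x$ is close to the mean of a bounded number of data points. All $o(\cdot)$ terms below are uniform in $x$.

By (6), we may assume $x\in\Omega(s_0)$. Since $\sigma>4$, Lemma 4 of Appendix D applies. Let $j_0$ be its constant, and order the data so that $t_1\le t_2\le\cdots$. If $i\ge j_0$ and $t_i\le2.1m$, at least $ie^{0.0285m}$ data points are within squared distance $t_i+0.1m$ of $x$. Each has weight at least $e^{-0.028m}w(t_i)$. Therefore $\pi_i\le e^{-0.0005m}/i$, and
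$$\sum_{i\ge j_0,\ t_i\le2.1m}\pi_i\le e^{-0.0005m}(1+\log N)=o(1).$$

Put $t_*=m-\sqrt{m\log m}$. Chebyshev's inequality gives $w(t_*)\to1$, and Stirling's formula gives $t_*f(t_*)\asymp m^{1/4}$. Stability and (3) imply $\pi_i\lambda(t_i)t_i\le1$. Since $t\lambda(t)$ increases, each index with $t_i>t_*$ has $\pi_i=O(m^{-1/4})$. Hence all the mass except $o(1)$ is carried by
$$T=\{i<j_0:t_i\le t_*\}\qquad\text{and}\qquad T'=\{i:t_i>2.1m\}.$$

By (4), the mass of $T'$ is at most $10/11$. So $T$ is nonempty and has mass at least $1/11-o(1)$. On $T'$ we have $\lambda(t_i)\ge1/2$. For any unit vector $e$, the Cauchy–Schwarz inequality and stability then give
$$\Big|\sum_{T'}\pi_i\langle V_i,e\rangle\Big|^2\le\sum_{T'}\pi_i\langle V_i,e\rangle^2\le2.$$
The indices outside $T\cup T'$ have $\|V_i\|\le\sqrt{2.1m}$, and $\sum_i\pi_iV_i=0$. It follows that $\|\sum_T\pi_iV_i\|=o(\sqrt m)$.

On $T$, the weights $w(t_i)$ equal $1-o(1)$. The ordinary mean $\bar Z_T$ of these points therefore satisfies $\|\bar Z_T-x\|=o(\sqrt m)$. Consequently,
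$$\sum_{i\in T}\|Z_i-\bar Z_T\|^2\le|T|m,\qquad\min_k\|\bar Z_T-\phi_k\|^2\ge\sigma'm,\tag{10}$$
where the first bound holds because the sum is at most $\sum_Tt_i$. By Lemma 5 of Appendix E, the probability that some $T$ with $1\le|T|<j_0$ satisfies (10) is at most $\sum_{1\le j<j_0}(Ne^{-mI_2(\sigma')})^j\to0$.

*Proof of statement (iii).* By Chernoff's bound, w.h.p., every data point is within $\sqrt{\sigma'm}$ of its centroid. If the centroids have diameter $o(\sqrt m)$, then $\Omega(\sigma m)$ contains the convex hull of the data, and hence all the fixed points.

Suppose instead that $\Delta/\sqrt m\to\infty$. By (4), some data point, say of cluster $1$, has $t_i\le2m$. Let $e=v_1/\|v_1\|$. Every point of cluster $1$ satisfies $\langle V_i,e\rangle\ge(\sqrt\sigma-\sqrt{\sigma'})\sqrt m\ge1$. This cluster thus contributes at least $w(2m)\ge e^{-m}$ to $\langle G,e\rangle$. For the other clusters, $t_i/m\to\infty$ uniformly, so their total contribution is $o(e^{-m})$ by (1). Hence $G(x)\ne0$, a contradiction.

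*Proof of statement (iv).* We apply Lemma 6 of Appendix F to single data points. If $\gamma>0$, take $\sigma$ from the second line of (9) with $j=1$, and $\varepsilon>0$ with $I_1(\sigma/(1-\varepsilon))<\gamma$.

Write a point of cluster $1$ as $\phi_1+\xi$. For $k\ne1$, let $e_k$ be the direction of $\phi_k-\phi_1$. Then
$$\|\phi_1+\xi-\phi_k\|^2\ge\|\xi\|^2\big(1-\langle\xi/\|\xi\|,e_k\rangle^2\big).$$
Independently of $\|\xi\|$, all these squared inner products are at most $\varepsilon$ with probability at least $1-2Ke^{-\varepsilon m/2}\to1$. The number of points of cluster $1$ outside $\Omega(\sigma m)$ is therefore binomial, with mean at least $e^{m(\gamma-I_1(\sigma/(1-\varepsilon))-o(1))}\to\infty$. Lemma 6 gives a spurious attractor.

If $\gamma=0$, take $\sigma=1/2$ and $\varepsilon=1/4$. One given data point then lies outside $\Omega(\sigma m)$ w.h.p., and Lemma 6 applies to it.

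*Proof of statement (ii).* We apply Lemma 6 to pairs. Take $\sigma$ from the second line of (9) with $j=2$, and set
$$\tau=\sqrt\sigma,\qquad\delta^2=\sigma-\frac\tau2,\qquad\beta=\frac{\tau+1/\tau}2,\qquad\cos\vartheta=\frac{\tau-1/\tau}{2\beta},$$
so that $\sin\vartheta=1/\beta$. Direct computation gives $(\delta-\delta/\tau)^2+\beta-1=(\tau-1)^2<2\gamma$. We can thus fix $a\in(0,\delta/\tau)$ such that
$$(\delta-a)^2+\beta-1<2\gamma.\tag{11}$$

Place the centroids at $(\pm\delta\sqrt m,0)\in\mathbb R\times\mathbb R^{m-1}$. Call a data point $(z,y)$ *selected* if $|z\mp a\sqrt m|\le1$, with the sign given by its cluster, and $|\|y\|^2-\beta m|\le1$. This has probability
$$P=e^{-m((\delta-a)^2/2+I_1(\beta)+o(1))}.$$
Call a pair *good* if it consists of one selected point from each cluster and the angle between their $y$-components lies in $[\vartheta-1/m,\vartheta]$. The density of this angle is proportional to $\sin^{m-3}$, so the angle condition has probability $P'=\beta^{-m+o(m)}$.

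The number $X$ of good pairs has mean $n^2P^2P'$. This tends to infinity by (11), since $2I_1(\beta)+\log\beta=\beta-1$. By rotational invariance, two pairs sharing one point are both good with probability $P^3P'^2$. Hence
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{n^2P^2P'}+\frac2{nP}\to0.$$

For a good pair with midpoint $\bar Z$, uniformly,
$$\frac{\|Z_i-\bar Z\|^2}m\to a^2+\frac1{2\tau}<1,\qquad\frac{\|\bar Z-\phi_k\|^2}m\to\delta^2+\frac\tau2=\sigma.$$
Lemma 6, with a slightly smaller $\sigma$, gives a spurious attractor. Finally, (H) holds for large $m$ because $q$ is constant. ∎

For $\gamma_1<\gamma<\gamma_2$, exactness is therefore not monotone in the separation. It holds for two clusters at distance $Cm^{1/4}$, fails at a distance of order $\sqrt m$, and holds again at much larger distances. The result also gives compression a statistical role. The sample size needed for exactness is governed by the compressed dimension $m$, as long as (H) holds after compression.

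## V. Other weight functions

Proposition 1 of [1] is stated for all nonzero, nonnegative, bounded and continuous weights that vanish at infinity. No count of fixed points can hold in this generality. Indeed, $w(t)=(1+t)^{-1/4}$ gives the strictly convex cost $\sum_i(1+t_i)^{3/4}$, and hence a single fixed point for any data.

The next result covers the weights $e^{-\beta t}$, and the Wald weight computed with any positive multiple of $A\Sigma A^T$.

**Proposition 4.** *Let $w$ be positive, $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $t^{3/2}w''(t)$ bounded. Assume that $0\le-w'/w\le B$, and that $-w'/w\ge b>0$ on some interval $[t_0,\infty)$. Fix $m$, $\alpha_0>0$ and $\varepsilon\in(0,1/2]$. There is a finite $\Delta_0$ such that, if $\Delta\ge\Delta_0$ and $\alpha\ge\alpha_0$, then w.h.p. as $N\to\infty$, $h$ has exactly $K$ stable fixed points, one within $\varepsilon$ of each centroid.*

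*Proof.* Constants may now depend on $w$, $m$ and $\alpha_0$. Formulas (3) and (5) remain valid. Let $Y\sim\chi^2_{m+2}(s)$ and $Y'\sim\chi_2^2$ be independent. Then $-2u'(s)=\mathbb E[w(Y)-w(Y+Y')]$, so $0\le\ell\le1$. From $w(t+y)\ge e^{-By}w(t)$ we get
$$\mathbb Ew(\chi_m^2(s))\le Cu(s),\qquad u(s)\ge ce^{-\theta s},\qquad\theta=\frac B{1+2B}<\frac12.$$
Also $-u'(s)\ge c\,\mathbb E[w(Y)1_{Y\ge t_0}]$, and $\mathbb P(Y<t_0)\le e^{-(\sqrt s-\sqrt{t_0})^2/2}=o(u(s))$ as $s\to\infty$. Thus $\ell(s)\ge c$ for large $s$, and $u$ decays exponentially.

The trace of (3) places each stable fixed point within a bounded distance of the data. For $2<\kappa<1/\theta$, all of them thus lie in $\Omega(\kappa\log N)$ w.h.p. On this set $U\ge cN^{1-\kappa\theta}$. The proof of Lemma 2 uses only the first inequality displayed above, the bounds on $w'/w$ and $\ell$, and the boundedness of $(1+t)^2w$ and $t^{3/2}w''$. It therefore gives (7) on this set w.h.p., for any fixed $\eta\in(0,1]$.

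By (5), a stable fixed point then has $\sum_kp_ks_k\ell(s_k)\le2m$. Hence $s_k\le s_*$ for some $k$, where $s_*\ge1$ is a constant. On the ball $s_k\le s_*$, the contribution of the other clusters to (5) tends to zero uniformly as $\Delta\to\infty$. For large $\Delta_0$ and small $\eta$, we thus have $\|G/U-v_k\|<\varepsilon$ and $G'/U\preceq(s_k-1/2)\mathbf I$ on this ball. Its fixed points all lie within $\varepsilon$ of $\phi_k$, and the ball criterion applies with radius $\varepsilon$. ∎

## VI. Conclusion & perspectives

For the Wald weight, the local and asymptotic statement of [1] has a global, finite counterpart: the stable fixed points are in bijection with the clusters. We have located the required squared separation between $2S(r-8)$ and $2S(r+5)$ when $r$ dominates $\log(1/\alpha)$, and we have shown that the worst-case sample size exponent is exactly $\gamma_2$.

The lower bounds concern the existence of spurious attractors. They do not say that a well-initialized recursion will reach one. The exact exponent at each given value of $\Delta/\sqrt m$ remains open, as do sharp constants for other weights and for the heteroscedastic model of [2].

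## Appendix A

**Lemma 1.** *For $s>0$:*

*(a) $\Psi(s)\le s\ell(s)\le\Psi(s)+8$.*

*(b) $\ell(s)\le\frac12$, $\ u(s)\ge\frac14e^{-s/4}$, and $\mathbb Ew(\chi_m^2(s))\le2u(s)$.*

*(c) $-u'(s)\le1/(5\sqrt m)$, and hence $u(s)\ge\frac14-s/(5\sqrt m)$.*

*Proof.* For $j\ge-1$, put $a_j=\mathbb Ew(\chi^2_{m+2+2j})$ and $d_j=a_j-a_{j+1}$. Then $a_j$ is the probability that a $\mathrm{Beta}(m/2+1+j,m/2)$ variable is below $1/2$. So $a_{-1}=1/2$ and $a_j\to0$. The recurrence for the incomplete beta function gives
$$d_j=\frac{2^{-(m+1+j)}\,\Gamma(m+1+j)}{\Gamma(m/2+2+j)\,\Gamma(m/2)},\qquad\rho(j):=\frac{d_{j+1}}{d_j}=\frac{m+1+j}{m+4+2j}.$$
Since $m\ge2$, the function $\rho$ is convex on $[-1,\infty)$, with values in $[1/2,1)$. With $z=s/2$,
$$u(s)=e^{-z}\sum_{j\ge0}a_j\frac{z^j}{j!},\qquad g(s):=-2u'(s)=e^{-z}\sum_{j\ge0}d_j\frac{z^j}{j!}.$$

Summing $d_{i+1}\ge d_i/2$ over $i\ge j$ gives $a_{j+1}\ge a_j/2$. Hence $g\le u/2$, $u(0)\ge1/4$ and $\mathbb Ew(\chi^2_m(s))\le2u(s)$, which proves (b). The duplication formula and the log-convexity of $\Gamma$ give
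$$g\le d_{-1}=\frac{\Gamma((m+1)/2)}{2\sqrt\pi\,\Gamma(m/2+1)}\le\frac1{\sqrt{2\pi m}},$$
which proves (c).

For (a), let $J\ge0$ be a random integer with law proportional to $d_jz^j/j!$, and let $y=\mathbb E\rho(J)$. Shifting the summation index gives
$$b(s):=-2g'/g=1-y,\qquad\mathbb EJ=zy,\qquad\mathbb E[J(J-1)]=z\,\mathbb E[J\rho(J)].$$
We average the identity $(m+4+2J)\rho(J)=m+1+J$ and use $\mathbb E[J(J-1)]\ge z^2y^2-zy$. We also use Jensen's inequality $y\ge\rho(zy)$. These give, respectively, the two inequalities
$$(m+2)y+2zy^2\le m+1+zy\le(m+4)y+2zy^2.$$
With $H(b)=2mb-s(1-b)(1-2b)$, they read $2-4b\le H(b)\le6-8b$. As $0<b\le1/2$, we get $0\le H(b)\le6$. Now $H(L)=0$ by (2), and $H'\ge s$ on $[0,1/2]$. Therefore
$$L(s)\le b(s)\le L(s)+6/s.$$

To pass from $b$ to $\ell=g/u$, write
$$\frac1{\ell(s)}=\frac12\int_s^\infty\exp\Big(-\frac12\int_s^{s'}b\Big)\,ds'.$$
For $s'\ge s$ we have $b(s')\ge L(s)$, whence $\ell(s)\ge L(s)$. Since $L(s)/s$ decreases, we also have $b(s')\le Ms'/s^2$ with $M=\Psi(s)+6$. The Mills ratio bound $e^{x^2/2}\int_x^\infty e^{-t^2/2}dt\ge x/(1+x^2)$ then yields
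$$\frac1{\ell(s)}\ge\frac s2\int_1^\infty e^{-M(t^2-1)/4}\,dt\ge\frac s{M+2}.\qquad∎$$

## Appendix B

**Lemma 2.** *Let $s\ge1$, $0<\eta\le1$ and $nu(s)\ge1$. Then (7) holds throughout $\Omega(s)$, except with probability at most*
$$\exp\big(Cm\log(Nms/\eta)-c\,\eta^2nu(s)/m^4\big).$$

*Proof.* On $\Omega(s)$ we have $U\ge nu(s)\ge1$. Each entry of $G$ or $G'$ is a sum of independent terms, bounded in absolute value by $(1+t_i)w(t_i)$. Markov's inequality gives $(1+t)^pw(t)\le Cm^p$ for $0\le p\le2$. So the terms are bounded by $Cm$, and by Lemma 1(b) their variances sum to at most $Cm^2\sum_i\mathbb Ew(t_i)\le Cm^2U$. By Bernstein's inequality, at a given $x$, an entry deviates from its mean by more than $\eta U/(4m)$ with probability at most $2e^{-c\eta^2U/m^4}$.

We have $tf'(t)=(m/2-1-t/2)f(t)$, and $\sqrt{s_k}\,u(s_k)\le\sup_t\sqrt t\,w(t)$ by the identity preceding (5). Hence $G$, $G'$, their expectations and $U$ are all Lipschitz with constant $CNm^2$. It thus suffices to take a union bound over the entries and over a net of $\Omega(s)$ with mesh $c\eta/(Nm^2)$. Such a net exists with at most $K(CNm^2\sqrt s/\eta)^m$ points. ∎

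## Appendix C

The first step below follows the proof of [8, Theorem 2.2], which treats exact Gaussian mixtures, where $\ell$ is constant. The concave function $S$ allows us to handle a variable $\ell$.

**Lemma 3.** *Assume (H) with $C_0$ large enough. Suppose that (7) holds on $\Omega(s)$, with $s\ge\sqrt m$ and $\eta\le1/(100q)$. Then $\Omega(s)$ contains exactly $K$ stable fixed points. They are attracting, and the $k$-th is within $2\eta+m^{1/4}e^{-\Psi(\Delta^2/2)/10}<m^{1/4}/3$ of $\phi_k$.*

*Proof.* Given $x$, label the centroids so that $s_1$ is minimal, and write $\Psi_k=\Psi(s_k)$.

*Step 1: a stable fixed point in $\Omega(s)$ has $\Psi_1<2$.* By (5) and (7), the vector $\bar v=\sum_kp_kv_k$ has norm at most $\eta$, and
$$\sum_kp_k\ell(s_k)v_kv_k^T\preceq(1+\eta)\mathbf I.\tag{12}$$
This matrix has rank at most $r+1$. Its trace and Lemma 1(a) give $\sum_kp_k\Psi_k\le r+2\le q'$, where $q'=q-3$. So $\Psi_1\le q'$, and $\sum_kp_ks_k\le S(q')$ by concavity of $S$.

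Suppose that $\Psi_1\ge2$. Then $s_1\ge4$, so $D=\|v_1-\bar v\|$ satisfies $|D/\sqrt{s_1}-1|\le\eta/2$. Since $\ell(s_k)\ge L(s_1)$, (12) bounds the covariance of the $v_k$ under $(p_k)$ by $(1+\eta)(s_1/\Psi_1)\mathbf I$. By the Cauchy–Schwarz inequality, the variance in the direction $v_1-\bar v$ is at least $D^2p_1/(1-p_1)$. Therefore
$$\frac1{1-p_1}\le1+\frac{(1+\eta)s_1}{\Psi_1D^2}.$$
On the other hand,
$$(1-p_1)\Delta^2\le\sum_kp_k\|v_k-v_1\|^2\le S(q')+D^2.$$
Multiplying these inequalities and using (H), we obtain
$$2S(q)\le(1+4\eta)\big(S(q')+S(\Psi_1)\big)(1+1/\Psi_1).$$
As $S(p)/\sqrt p$ increases, it follows with $y=\sqrt{\Psi_1}\in[\sqrt2,\sqrt{q'}]$ that
$$2\sqrt q\le(1+4\eta)(\sqrt{q'}+y)(1+y^{-2}).$$
The function $(\sqrt{q'}+y)(1+y^{-2})$ is convex in $y$. For large $q$, its value at $\sqrt2$ is at most $2\sqrt{q'}$, and its value at $\sqrt{q'}$ is $2\sqrt{q'+2+1/q'}\le2\sqrt{q-1/2}$. Hence $q\le(1+4\eta)^2(q-1/2)$, which contradicts $\eta\le1/(100q)$.

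Thus $s_1<S(2)\le S(q)\sqrt{2/q}\le\Delta^2/16$.

*Step 2: the other clusters are negligible wherever $s_1\le\Delta^2/16$.* For $k\ne1$ we then have $s_k\ge9s_1$ and $\Psi_k\ge Q:=\Psi(\Delta^2/2)\ge q$. Since $\ell(t)\ge L(t)\ge tL(s_k)/s_k$ for $t\le s_k$, integration gives $u(s_k)/u(s_1)\le e^{-\Psi_k/5}$. For $C_0$ large,
$$\sum_{k\ne1}\frac{p_k}{p_1}(\Psi_k+8)\le\frac1\alpha\sup_{y\ge Q}(y+8)e^{-y/5}\le e^{-Q/10}\le\frac1{100}.\tag{13}$$
Moreover $s_k\le S(1)\Psi_k\le3\sqrt m\,\Psi_k$, so $\|v_k\|\le m^{1/4}(\Psi_k+8)$. At such points of $\Omega(s)$, (5), (7) and (13) give
$$\Big\|\frac G{p_1U}-v_1\Big\|\le2\eta+m^{1/4}e^{-Q/10}<\frac{m^{1/4}}3.\tag{14}$$
Every stable fixed point in $\Omega(s)$ therefore satisfies the stated error bound.

*Step 3: existence and uniqueness.* The ball of radius $m^{1/4}/3$ around $\phi_1$ lies in the region of Step 2, because $\Delta^2\ge\sqrt{8mq}$. By (14), $G$ points inward on its boundary. In this ball, Lemma 1(c) gives $u(s_1)\ge1/5$ and $s_1\ell(s_1)\le1/4$. Lemma 1(a) and (13) then give
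$$G'/U\preceq\big(\tfrac14+\tfrac1{100}+\eta-1\big)\mathbf I\prec0.$$
The ball criterion concludes the proof. ∎

## Appendix D

Let $\nu_x(t)$ be the number of indices $i$ with $\|Z_i-x\|^2\le t$, and let $\mu_x(t)=\mathbb E\nu_x(t)$.

**Lemma 4.** *In the setting of Proposition 3:*

*(a) For large $m$ and $t\le2.1m$, we have $w(t+0.1m)\ge e^{-0.028m}w(t)$.*

*(b) There is a constant $j_0$ such that, w.h.p., for all $x\in\Omega(s_0)\setminus\Omega(4m)$ and $t\le2.1m$,*
$$\nu_x(t)\ge j_0\quad\Longrightarrow\quad\nu_x(t+0.1m)\ge e^{0.0285m}\,\nu_x(t).$$

*Proof.* (a) Fatou's lemma, applied to the integral for $w/f$, gives
$$\limsup_m\,(f/w)(2.2m)\le\tfrac12-\tfrac1{4.4}<0.28.$$
Since $f/w$ is nondecreasing, the claim follows by integration.

(b) The density of $\chi_m^2(s)$ at $t$ is proportional to
$$e^{-t/2}t^{m/2-1}\sum_{j\ge0}\frac{(st/4)^j}{j!\,\Gamma(m/2+j)}.$$
Let $J$ have law proportional to the terms of this series. An index shift and Jensen's inequality give
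$$\mathbb EJ=\frac{st}4\,\mathbb E\frac1{m/2+J}\ge\frac{st/4}{m/2+\mathbb EJ}.$$
Solving for $\mathbb EJ$, we bound the logarithmic derivative of the density:
$$-\frac12+\frac{m/2-1+\mathbb EJ}t\ge-\frac12+\frac{m-4+\sqrt{m^2+4st}}{4t}.$$
For $m\ge4$, the right side increases in $s$ and decreases in $t$. At $(s,t)=(4m,2.2m)$ it tends to a limit above $0.297$. Hence, for large $m$ and $x\notin\Omega(4m)$,
$$\mu_x(t')\ge e^{0.29(t'-t)}\mu_x(t),\qquad0\le t\le t'\le2.2m.\tag{15}$$

Let $\varepsilon=10^{-4}$. Take a net inside $\Omega(s_0)\setminus\Omega(4m)$ with mesh $\varepsilon\sqrt m/4$ and cardinality $e^{O(m)}$. For a sum $\nu$ of independent Bernoulli variables with mean $\mu$, Chernoff's bounds give
$$\mathbb P\big(\nu\ge\max\{j_0,e^{\varepsilon m}\mu\}\big)\le e^{(1-\varepsilon m)j_0},\qquad\mathbb P(\nu\le\mu/2)\le e^{-\mu/8}.$$
Choose $j_0$ large enough. Then, w.h.p., at all net points and all multiples of $\varepsilon m$ in $[0,2.2m]$,
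$$\nu\ge j_0\ \Rightarrow\ \mu\ge e^{-\varepsilon m}\nu,\qquad\mu\ge e^{\varepsilon m}\ \Rightarrow\ \nu\ge\mu/2.$$

Now let $\nu_x(t)\ge j_0$, and let $x'$ be a net point nearest to $x$. Choose multiples of $\varepsilon m$
$$t^-\in[t+\varepsilon m,\ t+2\varepsilon m],\qquad t^+\in[t+(0.1-2\varepsilon)m,\ t+(0.1-\varepsilon)m].$$
The triangle inequality gives $\nu_{x'}(t^-)\ge\nu_x(t)$ and $\nu_x(t+0.1m)\ge\nu_{x'}(t^+)$. The first implication and (15) give
$$\mu_{x'}(t^+)\ge e^{(0.029-3\varepsilon)m}\nu_x(t).$$
The second implication then yields the claim. ∎

## Appendix E

**Lemma 5.** *Let $\sigma'>1$. A given set $T$ of $j\ge1$ indices satisfies (10) with probability at most $e^{-jmI_2(\sigma')}$.*

*Proof.* For $j=1$, Chernoff's bound gives $e^{-mI_1(\sigma')}\le e^{-mI_2(\sigma')}$.

For $j\ge2$, let $\bar\phi$ be the mean of the $\phi_{k(i)}$ over $T$, and let $E=\sum_T\|\phi_{k(i)}-\bar\phi\|^2$. The variables
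$$X=j\|\bar Z_T-\bar\phi\|^2\sim\chi^2_m,\qquad Y=\sum_T\|Z_i-\bar Z_T\|^2\sim\chi^2_{(j-1)m}(E)$$
are independent. Since $\sum_T\|\bar Z_T-\phi_{k(i)}\|^2=X+E$, (10) implies $X+E\ge j\sigma'm$ and $Y\le jm$.

Put $\tau=\sqrt{\sigma'}$ and $\theta=1-1/\tau$. Then
$$\mathbb Ee^{\theta(X+E)/2}=\tau^{m/2}e^{\theta E/2},\qquad\mathbb Ee^{-(\tau-1)Y/2}=\tau^{-(j-1)m/2}e^{-\theta E/2}.$$
The quantity $E$, which carries all the dependence on the centroids, cancels in the product. By Markov's inequality, the probability is at most
$$\tau^{(2-j)m/2}\,e^{-jm(\theta\tau^2-\tau+1)/2}\le e^{-jm(\tau-1)^2/2}.\qquad∎$$

## Appendix F

**Lemma 6.** *In the setting of Proposition 3, fix $\varepsilon\in(0,1)$ and $\sigma>0$ with $R(\sigma)>\gamma$. Consider a family of sets $T$ of one or two indices. For each $T$, let $\mathcal E_T$ be an event determined by $(Z_i)_{i\in T}$, on which*
$$\bar Z_T\notin\Omega(\sigma m),\qquad\|Z_i-\bar Z_T\|^2\le(1-\varepsilon)m\quad(i\in T).$$
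*Let $X$ be the number of these events that occur, and suppose that $X\ge\mathbb EX/2>0$ w.h.p. Then, w.h.p., $h$ has an attracting fixed point at distance at least $\sqrt{\sigma m}-1$ from every centroid.*

*Proof.* Condition on values of $(Z_i)_{i\in T}$ in $\mathcal E_T$. By Lemma 1(b) and (8), the expectation of $\sum_{i\notin T}w(\|Z_i-\bar Z_T\|^2)$ is at most $2Nu(\sigma m)\le e^{-2\kappa m}$, for some fixed $\kappa>0$. This sum thus exceeds $e^{-\kappa m}$ with conditional probability at most $e^{-\kappa m}$.

The expected number of sets $T$ for which $\mathcal E_T$ occurs and the sum exceeds $e^{-\kappa m}$ is therefore $o(\mathbb EX)$. By Markov's inequality, w.h.p., some $\mathcal E_T$ occurs with a sum at most $e^{-\kappa m}$. Fix such a $T$, and let $\|x-\bar Z_T\|\le1$.

If $i\notin T$ and $\|Z_i-\bar Z_T\|^2\le m^{3/2}$, moving from $\bar Z_T$ to $x$ changes $t_i$ by $O(m^{3/4})$. As $\lambda\le1$, this changes $w(t_i)$ by a factor $e^{o(m)}$. The other indices $i\notin T$ are controlled by the last bound in (1). Altogether $\sum_{i\notin T}(1+t_i)w(t_i)=o(1)$.

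For $i\in T$, we have $t_i\le(1-\varepsilon/2)m$, so $1-w(t_i)$ and $f(t_i)$ are exponentially small. Uniformly on the unit ball around $\bar Z_T$, we thus have
$$G(x)=|T|(\bar Z_T-x)+o(1),\qquad G'(x)=-|T|\,\mathbf I+o(1),$$
and the ball criterion applies. ∎

## References

[1] E. Dupraz, D. Pastor, and F.-X. Socheleau, "Decentralized clustering on compressed data without prior knowledge of the number of clusters," arXiv:1807.04566.

[2] D. Pastor, E. Dupraz, I. Hbilou, and G. Ansel, "A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters," arXiv:2604.01943.

[3] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 17, 1995.

[4] M. Á. Carreira-Perpiñán and C. K. I. Williams, "An isotropic Gaussian mixture can have more modes than components," Tech. Rep., University of Edinburgh, 2003.

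[5] H. Edelsbrunner, B. T. Fasy, and G. Rote, "Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions," *Discrete Comput. Geom.*, vol. 49, 2013.

[6] G. Zickert and C. E. Yarman, "Gaussian mixture model decomposition of multivariate signals," arXiv:1909.00367.

[7] F. Bozorgnia, "Speciation in score-based diffusion as a partition problem," arXiv:2611.39479.

[8] H. D. Nguyen, "Likelihood estimation of Gaussian mixtures with one mode per component," arXiv:2612.40592.

[9] B. Geshkovski, P. Rigollet, and Y. Sun, "On the number of modes of Gaussian kernel density estimators," arXiv:2412.09080.

[10] C. Lucibello and M. Mézard, "The exponential capacity of dense associative memories," arXiv:2304.14964.

[11] G. Biroli and M. Mézard, "Kernel density estimators in large dimensions," arXiv:2408.05807.

[12] B. Hoover et al., "Dense associative memory with Epanechnikov energy," arXiv:2506.10801.

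[13] R. Yamasaki and T. Tanaka, "Convergence analysis of mean shift," arXiv:2305.08463.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[15] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
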